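\documentclass[11pt]{article}
\usepackage{amssymb,latexsym,amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Finite bipotentials for non-associated flow rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every constitutive law with closed convex sections has a degenerate bipotential, which is infinite outside its graph. The finite bipotentials used in non-associated plasticity have been found one model at a time.

We prove that, in any dimension, every regular flow rule on a strictly convex elastic domain and every polyhedral flow rule with convex sections has a finite bipotential, however far it is from normality. A rate independent one exists for all pointed planar rules with convex sections, and for smooth conical rules in any dimension. From dimension three on there are obstructions. A von Mises material with a convex plastic potential may have no finite rate independent bipotential, and a bi-Lipschitz flow rule may have no finite bipotential at all.
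\end{abstract}

{\bf MSC-class:} 49J53; 26B25; 74C05

\section{Introduction}

In classical plasticity the strain rate $x$ is normal to a convex elastic domain $K$ at the stress $y$. This law is the equality case of the Fenchel inequality for the indicator function of $K$, and the variational methods of the subject rest on that fact. In soils, rocks and frictional interfaces the flow is not normal to $K$, and the flow rule is called non-associated.

To treat such laws, de Saxc\'e and Feng \cite{saxfeng} introduced bipotentials. These are functions $b(x,y)\geq\ps{x}{y}$, convex in each argument, for which the law is again the equality case. They are known for Coulomb friction, the Drucker--Prager and Cam-Clay models and several other laws, see the survey \cite{survey}, and for an anisotropic sliding rule \cite{hfsm}. Procedures for deriving them have been carried out on particular models in \cite{hds,point,vallee}. Even for Coulomb friction, the recent account \cite{sax26} describes the construction as heuristic.

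The general theory is due to Buliga, de Saxc\'e and Vall\'ee. They showed in \cite{bipo1} that a law has a bipotential exactly when its graph has closed convex sections. Their proof gives a function which is $+\infty$ off the graph, so it cannot measure the error in the law or guide a minimization. They identified the lack of a recipe for useful bipotentials as the main obstacle to applications. Their recipes start from a cover of the graph which satisfies an implicit convexity condition \cite{bipo1,bipo2}, or a condition taken from Fan's minimax theorem \cite{bipofan}. The cover has to be supplied. This leaves open the question behind these works: {\it does a general non-associated flow rule have a finite bipotential?}

In this paper we show that the answer is yes for regular rules and for polyhedral rules with convex sections, in every dimension (Theorem \ref{tmain}). No monotonicity, symmetry or closeness to normality is assumed. The function $b(x,y)-\ps{x}{y}$ that we construct is homogeneous in $x$ of some degree $p$. The degree $p=1$, which is that of the classical examples, is reached for planar and conical rules (Theorem \ref{trate}). In dimension at least three it cannot be reached in general, and without regularity the answer to the question is no (Theorem \ref{tno}). To our knowledge neither general existence theorems of this kind nor obstructions were known for flow rules.

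Several tools come from the study of separately convex functions. Gluing local functions by a maximum is familiar from the theory of directionally convex hulls, see \cite{mp}. Biconvex functions of degree $p$ are central in the work of Burkholder \cite{burk}. The lifting to tensors that we use in the plane is the idea behind polyconvexity \cite{ball} and the biaffine hulls of \cite{strekelj}. Our obstruction is a variant of the cyclic configurations of Aumann and Hart \cite{ah} and Tartar \cite{tartar}, and of the unbounded laminates of \cite{cfm}.

\section{Notations and definitions}

We take $X=Y=\R^n$, $n\geq2$, with the Euclidean scalar product. The unit sphere is $S$, and $t_+=\max(t,0)$. Homogeneous means positively homogeneous, and biconvex means convex in each of two arguments. A convex body is a compact convex set with non-empty interior. It is strictly convex if its boundary contains no segment. The normal cone to $K$ at $y\in K$ is
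$$\partial\chi_K(y)=\{u\in X\mid \ps{u}{y'-y}\leq0\ \mbox{ for all } y'\in K\}\ .$$

The sections of a set $M\subset X\times Y$ are $m(x)=\{y\mid(x,y)\in M\}$ and $m^*(y)=\{x\mid(x,y)\in M\}$. Its projections on $X$ and $Y$ are $dom(M)$ and $im(M)$. A non-empty set with closed convex sections is called a BB-graph.

\begin{defi}
A flow rule is a set
$$M=\{(x,y)\in X\times K\mid H(x)\in\partial\chi_K(y)\}\ ,$$
where $K\subset Y$ is a convex body and $H:X\to X$ is a homeomorphism, homogeneous of degree one.
\end{defi}

The associated rule corresponds to $H(x)=x$. Every flow rule is closed, with $dom(M)=X$ and $im(M)=m(0)=K$. For $x\neq0$ the set $m(x)$ is the face of $K$ with outer normal $H(x)$. The sets $m^*(y)$ are cones, and $M$ is a BB-graph exactly when they are convex. If $K$ is strictly convex then $m(x)=\{w(x/|x|)\}$ for $x\neq0$, where $w$ maps $S$ onto $\partial K$.

\begin{defi}
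A flow rule is:
\begin{enumerate}
\item[(a)] regular, if $K$ is strictly convex, $\partial K$ is of class $C^2$ and $w:S\to\partial K$ is a $C^2$ diffeomorphism;
\item[(b)] polyhedral, if $K$ is a polytope;
\item[(c)] pointed, if no cone $m^*(y)$ contains a line through the origin.
\end{enumerate}
\end{defi}

Regular rules are BB-graphs. A rule is pointed as soon as it dissipates, that is $\ps{x}{y}>0$ for all $(x,y)\in M$ with $x\neq0$.

If $K$ is strictly convex with $C^2$ boundary, then every homeomorphism $w:S\to\partial K$ defines a flow rule: let $H(\theta)$ be the unit normal at $w(\theta)$. In Mechanics the rule is usually given by a {\it plastic potential} $g$, in the form
\begin{equation}
y\in K\ ,\quad x=\lambda\nabla g(y)\ ,\quad\lambda\geq0\ ,\quad\lambda=0\ \mbox{ if } y\notin\partial K\ .
\label{pot}
\end{equation}
Then $w$ is the inverse of $\nabla g/|\nabla g|:\partial K\to S$.

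For frictional materials the elastic domain is a cone, and the admissible rates fill a second cone which describes the dilatancy.

\begin{defi}
Let $n\geq3$, let $D_0,K_0\subset\R^{n-1}$ be strictly convex bodies with $C^2$ boundaries, and let $T:\partial D_0\to\partial K_0$ be a $C^2$ diffeomorphism. Let $D,K\subset\R^n$ be the closed cones over $\{1\}\times D_0$ and $\{1\}\times K_0$. The conical rule defined by $T$ is
$$M=(\{0\}\times K)\cup(D\times\{0\})\cup\{(s(1,x),t(1,Tx))\mid x\in\partial D_0,\ s,t\geq0\}\ .$$
\end{defi}

Up to separate affine changes of the two variables, the Drucker--Prager law with positive dilatancy is the case of two balls and $T=id$.

\section{Bipotentials}

We recall the definition from \cite{bipo1}. Subdifferentials are empty at points where the function is infinite.

\begin{defi}
A function $b:X\times Y\to\R\cup\{+\infty\}$ is a bipotential if it is convex and lower semicontinuous in each argument, $b(x,y)\geq\ps{x}{y}$ everywhere, and
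$$y\in\partial b(\cdot,y)(x)\ \Longleftrightarrow\ x\in\partial b(x,\cdot)(y)\ \Longleftrightarrow\ b(x,y)=\ps{x}{y}\ .$$
It is a bipotential of $M$ if $M=\{(x,y)\mid b(x,y)=\ps{x}{y}\}$.
\end{defi}

By \cite[Theorem 3.2]{bipo1}, a non-empty set $M$ has a bipotential if and only if it is a BB-graph. One may then take $b=\ps{x}{y}$ on $M$ and $b=+\infty$ elsewhere. The next definition excludes this degenerate choice.

\begin{defi}
A bipotential $b$ of $M$ is finite if it is real valued and continuous on $dom(M)\times im(M)$. It has degree $p$ if $b(x,y)-\ps{x}{y}$ is homogeneous of degree $p$ in $x$. It is rate independent if it has degree one.
\end{defi}

For example, the associated rule has the finite rate independent bipotential $\chi_K^*(x)+\chi_K(y)$, where $\chi_K$ is the indicator function of $K$ and $\chi_K^*$ its support function.

\begin{rk}\rm
The constructions of \cite{bipo1,bipofan} need $M$ to be a union of graphs of subdifferentials. They never apply to a regular non-associated rule. Indeed, suppose that $M$ contains the graph of $\partial\phi$, with $\phi$ proper, convex and lower semicontinuous. As $\partial\phi$ has bounded range, $\phi$ is finite, so $\nabla\phi(x)=w(x/|x|)$ for $x\neq0$. Monotonicity between $\theta$ and $t\theta'$ gives, as $t\to0$, that $\ps{\theta}{w(\theta)-w(\theta')}\geq0$ for all $\theta,\theta'\in S$. This is the normality rule.
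\end{rk}

Two elementary lemmas will be used throughout.

\begin{lema}\label{lsync}
Suppose that $dom(M)$ and $im(M)$ are closed and convex. Let $c\geq0$ be continuous and biconvex on their product, with zero set $M$. Then $b=\ps{x}{y}+c$, extended by $+\infty$, is a finite bipotential of $M$.
\end{lema}

\paragraph{Proof.}
Only the equivalences need a check. The relation $y\in\partial b(\cdot,y)(x)$ says that $c(x,y)$ is defined and that $x$ minimizes $c(\cdot,y)$. The minimum is zero because $y\in im(M)$. The other relation is symmetric. $\quad\blacksquare$

\begin{lema}\label{lglue}
Let $f$ be continuous on a convex set. Suppose that near each point $z$ there is a convex function $f_z\leq f$ with $f_z(z)=f(z)$. Then $f$ is convex.

In particular, let $u,v$ be continuous, $u$ convex, and $v$ convex near each point where $v>u$. Then $\max(u,v)$ is convex.
\end{lema}

\paragraph{Proof.}
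Restrict $f$ to a segment and subtract the affine function with the same values at the ends. If the maximum is positive, let $z$ be the first point where it is attained. After the same subtraction, $f_z<f_z(z)$ to the left of $z$ and $f_z\leq f_z(z)$ to the right. This contradicts the convexity of $f_z$. $\quad\blacksquare$

\section{Main results}

\begin{thm}\label{tmain}
Let $M$ be a flow rule in $\R^n$ which is either regular, or polyhedral and a BB-graph. There is $p_0\geq1$ such that, for every $p\geq p_0$, $M$ has a finite bipotential $b$ of degree $p$.

In the regular case there is moreover a constant $C$ such that, for $x\neq0$ and $y\in K$,
\begin{equation}
C^{-1}|x|^p\,|y-w(x/|x|)|^p\ \leq\ b(x,y)-\ps{x}{y}\ \leq\ C|x|^p\,|y-w(x/|x|)|^p\ .
\label{err}
\end{equation}
\end{thm}

Thus for polyhedral rules the necessary condition of \cite{bipo1} already gives a finite bipotential. For regular rules the bipotential measures, from above and from below, the error on the stress.

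\begin{thm}\label{trate}
\begin{enumerate}
\item[(a)] Let $M$ be a pointed flow rule in $\R^2$ which is a BB-graph. Put $\hat y=(1,y)\in\R^3$, and let $\mathcal{C}\subset\R^2\otimes\R^3$ be the set of finite sums of tensors $x\otimes\hat y$ with $(x,y)\in M$. Then
$$b(x,y)=\ps{x}{y}+\dist(x\otimes\hat y,\mathcal{C})+\chi_K(y)$$
is a finite rate independent bipotential of $M$.
\item[(b)] Every conical rule has a finite rate independent bipotential.
\end{enumerate}
\end{thm}

{\bf Example.} Part (a) settles unilateral contact in space, for an arbitrary convex friction criterion $K$ and any sliding rule $M$ as in (a). Split $x=(x_n,x_t)$ and $y=(y_n,y_t)$ in $\R\times\R^2$. The contact law requires $x_n\leq0$, $y_n\geq0$, $y_t\in y_nK$, and, when $y_n>0$, that $x_n=0$ and $(x_t,y_t/y_n)\in M$. Apply Lemma \ref{lsync} to $c=-x_ny_n+\dist(x_t\otimes y,\mathcal{C})$. We obtain the bipotential
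$$b(x,y)=\ps{x_t}{y_t}+\dist(x_t\otimes y,\mathcal{C})\qquad(x_n\leq0,\ y_n\geq0,\ y_t\in y_nK)\ .$$

The last theorem shows that $p_0$ cannot be bounded in terms of $K$, that Theorem \ref{trate}(a) fails in every higher dimension, and that ``$C^2$ diffeomorphism'' cannot be weakened to ``bi-Lipschitz homeomorphism''.

\begin{thm}\label{tno}
Let $n\geq3$ and let $K$ be the unit ball of $\R^n$.
\begin{enumerate}
\item[(a)] For every $p\geq1$ there is a convex function $g:Y\to\R$, minimal at $0$ and smooth outside $0$, with the following properties. The law (\ref{pot}) is a regular flow rule, and none of its bipotentials satisfies $b(x,y)=O(|x|^p)$, as $|x|\to\infty$, for each interior point $y$ of $K$. In particular it has no finite rate independent bipotential.
\item[(b)] There is a bi-Lipschitz homeomorphism $w:S\to\partial K$ whose flow rule is a BB-graph and has no finite bipotential.
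\end{enumerate}
\end{thm}

We do not determine the least degree of a given rule, and we leave open the case where $w$ is only a $C^1$ diffeomorphism.

\section{Construction of finite bipotentials}

This section contains the proof of Theorem \ref{tmain}. In both cases we construct a continuous function $f\geq0$ on $X\times K$, with zero set $M$, such that $f$ is convex and homogeneous of degree one in $x$, and $f^p$ is convex in $y$. Lemma \ref{lsync} then applies to $c=f^p$.

\subsection{Regular flow rules}

A convex body with $C^2$ boundary has a {\it depth function} $d$, that is a concave $C^2$ function, positive in the interior and zero on the boundary. One may take $d=1-\gamma^3$, where $\gamma$ is the gauge with respect to an interior point.

We write $x=|x|\theta$ with $\theta\in S$. Primes denote derivatives in $\theta$ along great circles with unit speed. The Hessian of $|x|\varphi(\theta)$ at $\theta$ annihilates $\theta$, and equals $\varphi''+\varphi$ on unit tangent vectors. Hence this function is locally convex on any open cone where $\varphi$ is $C^2$ and $\varphi''+\varphi\geq0$.

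\paragraph{Proof of Theorem \ref{tmain}, regular case.}
Let $d$ be a depth function of $K$, and put $r=|y-w(\theta)|$ on $S\times K$. Since $w$ is a $C^2$ immersion with values in $\partial K$, there are $a,C_0>0$ such that
\begin{equation}
d\leq C_0r\ ,\quad |(r^2)'|\leq C_0r\ ,\quad (r^2)''\geq2a-C_0r\ ,\quad r''\geq-C_0\ \mbox{ where } r>0\ .
\label{der}
\end{equation}
Put $r_0=a/C_0$ and $A=C_0/a$. Then $(r+Ar^2)''\geq0$ where $0<r\leq r_0$.

\medskip
{\bf Step 1.} We construct a continuous biconvex $f_1\geq0$, of degree one in $x$ and zero on $M$, such that for some $\Lambda>0$
\begin{equation}
f_1(\theta,y)\geq r-\Lambda d\quad\mbox{ on } S\times K\ .
\label{f1}
\end{equation}

Let $(\theta_0,y_0)\in S\times\partial K$ satisfy $r\geq r_0$. Then $y_0=w(\theta_1)$ with $\theta_1\neq\theta_0$, and $\xi=\theta_0-\theta_1$ satisfies $\ps{\xi}{\theta_0}>0>\ps{\xi}{\theta_1}$. By strict convexity there are affine functions $\ell$ with $\ell(y_0)>0$ for which the cap $K\cap\{\ell>0\}$ is arbitrarily small. Choose one such that $\ell(w(\theta))>0$ implies $\ps{\xi}{\theta}<0$. The function
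\begin{equation}
\ps{\xi}{x}_+\,\ell(y)_+
\label{cap}
\end{equation}
is biconvex, vanishes on $M$ and is positive at $(\theta_0,y_0)$. By compactness, a finite sum $q$ of such functions is positive on $(S\times\partial K)\cap\{r\geq r_0\}$. Thus $q+d>0$ on the compact set $\{r\geq r_0\}\subset S\times K$. Choose $\Lambda$ such that $r+Ar^2\leq\Lambda(q+d)$ on this set, and put
$$u=r+Ar^2-\Lambda d\ ,\qquad f_1=\max\{\Lambda q,\ |x|u\}\ .$$
This function is convex in $y$, vanishes on $M$ and satisfies (\ref{f1}). On the open set where $|x|u>\Lambda q$ we have $u>0$ and $0<r<r_0$, hence $u''+u\geq0$. By Lemma \ref{lglue}, $f_1$ is convex in $x$.

\medskip
{\bf Step 2.} We remove the zeros of $f_1$ which lie outside $M$. Choose $B>0$ so large that
$$N=d+Br^2$$
is convex in $y\in K$. The function $N$ vanishes only for $r=0$, and it is bounded by a multiple of $r$. For $p\geq1$ and $\delta,\varepsilon>0$ put
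$$\kappa=1-\frac1p\ ,\quad\Phi(t)=\frac{t}{(t+\delta)^{\kappa}}\ ,\quad f_0=\varepsilon|x|\Phi(N)\ ,\quad f=\max\{f_0,f_1\}\ .$$
The zero set of $f$ is $M$. The function $\Phi(t)^p=t^p/(t+\delta)^{p-1}$ is increasing and convex for $t\geq0$, so $f^p$ is convex in $y$.

We shall choose $\delta$ and $p$ independently of $\varepsilon$, and then $\varepsilon$ so small that $\varepsilon\Phi(N)\leq r/2$. By (\ref{f1}), the inequality $f_0>f_1$ can then hold only in the open set $V=\{r<2\Lambda d\}$. By Lemma \ref{lglue} it remains to obtain $\Phi(N)''+\Phi(N)\geq0$ in $V$. For this it is enough that
\begin{equation}
(\log\Phi(N))''\geq-1\quad\mbox{ in } V\ .
\label{logc}
\end{equation}

In $V$ we have $r<2\Lambda N$. With $C_1=2\Lambda BC_0$, the estimates (\ref{der}) give
$$|N'|\leq C_1N\ ,\qquad N''\geq2aB-C_1N\ .$$
Put $C_2=C_1+2C_1^2$ and $\tau=N/(N+\delta)$. We have $0\leq1-\kappa\tau^2\leq2(1-\kappa\tau)$, since the difference of the last two terms is $1-\kappa+\kappa(1-\tau)^2$. Therefore
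$$(\log\Phi(N))''=(1-\kappa\tau)\frac{N''}{N}-(1-\kappa\tau^2)\Big(\frac{N'}{N}\Big)^2\ \geq\ (1-\kappa\tau)\Big(\frac{2aB}{N}-C_2\Big)\ .$$
The right hand side is non-negative if $N\leq N_0=2aB/C_2$. If $N>N_0$, then $1-\kappa\tau\leq\delta/N_0+1/p$. Hence (\ref{logc}) holds for $\delta=N_0/(2C_2)$ and every $p\geq p_0=\max\{1,2C_2\}$.

\medskip
{\bf Step 3.} On $S\times K$ the functions $q$, $u$ and $f_0$ are bounded above by multiples of $r$. Outside $V$ we have $f_1\geq r/2$. In $V$ the function $f_0$ is at least a positive multiple of $N\geq r/(2\Lambda)$. This proves (\ref{err}). $\quad\blacksquare$

\subsection{Polyhedral flow rules}

Here each face of $K$ contributes one function, and the parameters are chosen so that each of these is convex wherever it is the largest. We use Hoffman's bound \cite{hoffman}: for finitely many polyhedral cones $P_i$ there is $C$ such that $\dist(x,\bigcap_iP_i)\leq C\max_i\dist(x,P_i)$ for all $x$.

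\paragraph{Proof of Theorem \ref{tmain}, polyhedral case.}
We count $K$ and $\emptyset$ among the faces, with $\dim\emptyset=-1$. A proper face of $F$ is any face $G\subsetneq F$. Let $J$ be the number of faces. The letter $v$ always denotes a vertex.

\medskip
{\bf Step 1. Functions of $y$.} Write $K=\bigcap_i\{\ell_i\geq0\}$, with one affine function for each facet. For a face $G$, let $\ell_G$ be the sum of those $\ell_i$ which vanish on $G$. On $K$ this function is non-negative with zero set $G$, and $E\subset G$ implies $\ell_G\leq\ell_E$. There is $\Lambda\geq1$ such that, for all faces $E,F$,
\begin{equation}
\ell_{E\cap F}\leq\Lambda(\ell_E+\ell_F)\quad\mbox{ on } K\ .
\label{inter}
\end{equation}
Indeed, it suffices to check this at the vertices, where the left side vanishes whenever the right side does.

\medskip
{\bf Step 2. Functions of $x$.} The closed convex cones $m^*(v)$ cover $X$ and have non-empty, pairwise disjoint interiors, because $H$ is a homeomorphism. They are therefore polyhedral. To see this, separate $m^*(v)$ from each of the other cones by a hyperplane. The resulting polyhedral cone contains $m^*(v)$, and its interior meets none of the others, so it equals $m^*(v)$.

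Put $z_v(x)=\dist(x,m^*(v))$, a convex function of degree one. For a non-empty face $F$ consider the vector $z_F=(z_v)_{v\in F}$. It vanishes exactly when $F\subset m(x)$. We measure such vectors by
$$\rho(z)=\sum_vz_v+|z|\ .$$
Suppose that a set $W$ of vertices of $F$ lies in no proper face of $F$. Since every $m(x)$ is a face, $\bigcap_{v\in W}m^*(v)=\bigcap_{v\in F}m^*(v)$. Hoffman's bound gives $\rho(z_F)\leq C\max_{v\in W}z_v$. Hence there is $\eta\in(0,1)$ such that, whenever $z_F(x)\neq0$, the vertices $v\in F$ with $z_v<2\eta\rho(z_F)$ lie in a proper face of $F$.

Fix a smooth $\omega:\R\to[0,1]$, equal to $0$ on $(-\infty,\eta]$ and to $1$ on $[2\eta,\infty)$. Where $z_F\neq0$, define
$$N_F=\sum_{G\subsetneq F}\ \Big(\prod_{v\in F\setminus G}\omega\big(z_v/\rho(z_F)\big)\Big)\ \ell_G(y)\ .$$
By the choice of $\eta$, at least one of the products equals $1$. Thus
\begin{equation}
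N_F\geq\min_{G\subsetneq F}\ell_G(y)\ .
\label{low}
\end{equation}
Call a face $G\subsetneq F$ {\it active} at $x$ if $z_v\geq\eta\rho(z_F)$ for all $v\in F\setminus G$. The products of the other faces vanish near $z_F(x)$.

\medskip
{\bf Step 3. Definition of $f$.} Put $\varepsilon=\eta/8$, $t_{-1}=1/(3\Lambda)$ and $\sigma=t_{-1}/J$. Let $\beta\in(0,1)$ be a small constant, fixed in Step 5, which depends only on $K$ and $\omega$. For $k=0,\dots,n$ define successively $\alpha_k$, $L_k\geq1/\sigma$ and $t_k$ so that
$$\alpha_k=\beta t_{k-1}^2\ ,\qquad(1+\sigma L_k/2)^{-\alpha_k}\leq\varepsilon^{n+1}\ ,\qquad t_k=t_{k-1}/L_k\ .$$
Let $p$ be any number such that $p\geq1/\alpha_k$ for all $k$ and $(t_n/J)^{1/p}\geq1/2$.

For a face $F$ of dimension $k\geq0$ consider the relatively open set
$$\Omega_F=\{(x,y)\in X\times K\mid z_F\neq0,\ \ell_F<\sigma N_F\}\ ,$$
and on it the positive function
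$$f_F=\varepsilon^k\rho(z_F)\,N_F^{1/p}\,\Big(1+L_k\frac{\ell_F}{N_F}\Big)^{-\alpha_k}\ .$$
Extend $f_F$ by $0$ and put $f=\max_Ff_F$. This function is lower semicontinuous and has degree one in $x$.

Its zero set is $M$. Indeed, let $y\in Q=m(x)$ and $z_F\neq0$. Every active face contains $Q\cap F$, so $N_F\leq J\ell_{Q\cap F}\leq J\Lambda\ell_F$ by (\ref{inter}), and $(x,y)\notin\Omega_F$. Conversely, let $y\notin m(x)$ and let $F$ be the smallest face containing $y$. Then $z_F\neq0$, and $\ell_F=0<N_F$ by (\ref{low}).

\medskip
{\bf Step 4. The faces which realize the maximum.} Fix a point $(x,y)$ where $f=f_F>0$, and let $k=\dim F$. Let $\Delta=\ell_{G_0}(y)$ be the largest of the values $\ell_G(y)$ over the active faces $G\subsetneq F$. Thus $0<N_F\leq J\Delta$. We claim that
\begin{equation}
\ell_F\leq\frac{\sigma}{2}N_F\qquad\mbox{ and }\qquad N_F\geq t_{k-1}\Delta\ .
\label{claim}
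\end{equation}

Call a face $E$ of $K$ {\it close} if $\ell_E(y)\leq t_{\dim E}\Delta$. The face $K$ is close. The empty face is not, since $\ell_\emptyset\geq\Delta$. Let $E$ be any minimal close face, and let $j=\dim E\geq0$. By (\ref{inter}),
$$\ell_{E\cap F}\leq\Lambda(t_{-1}+\sigma J)\Delta<\Delta=\ell_{G_0}\ .$$
So $E\cap F$ has a vertex $v\notin G_0$, and $\rho(z_E)\geq z_v\geq\eta\rho(z_F)$. By minimality and (\ref{low}),
$$N_E>t_{j-1}\Delta\geq L_j\ell_E\ .$$
Therefore $(x,y)\in\Omega_E$, the last factor of $f_E$ is at least $1/2$, and $N_E\geq t_nN_F/J$. It follows that $f_E\geq2\varepsilon^{j+1}\rho(z_F)N_F^{1/p}$. Since $f_F\geq f_E$, we get
$$1\ \geq\ \Big(1+L_k\frac{\ell_F}{N_F}\Big)^{-\alpha_k}\ \geq\ 2\varepsilon^{j+1-k}\ \geq\ 2\varepsilon^{n+1}\ .$$
The choice of $L_k$ now gives the first inequality in (\ref{claim}). The same display shows that $j\geq k$. As this holds for every minimal close face, no proper face of $F$ is close. With (\ref{low}) this gives the second inequality.

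We deduce that $f$ is continuous. Suppose that $P_i\to P$ and that $f(P_i)$ has a positive limit. Along a subsequence $f(P_i)=f_F(P_i)$ for one face $F$. Then $\rho(z_F)$ and $N_F$ stay away from zero, and (\ref{claim}) gives $P\in\Omega_F$. The limit is thus $f_F(P)\leq f(P)$, so $f$ is also upper semicontinuous.

\medskip
{\bf Step 5. Convexity.} We apply Lemma \ref{lglue} in each variable, with the minorant $0$ at the points of $M$. Consider a point where $f=f_F>0$.

For fixed $x$ the functions $N_F$ and $\ell_F$ are affine in $y$. The function $N(1+L_k\ell/N)^{-\alpha_kp}$ is convex in $N>0$, $\ell\geq0$, being the perspective of a convex function. So $f_F^p$ is convex in $y$ near the point.

Now fix $y$ and regard $N_F$ as a smooth function of degree zero of the vector $z=z_F$. Then $f_F=\varepsilon^k\Psi(z_F(x))$, where
$$\Psi(z)=\rho(z)\,e^{h(\log N_F(z))}\ ,\qquad h(s)=\frac sp-\alpha_k\log(1+L_k\ell_Fe^{-s})\ .$$
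The first two derivatives of $h$ are bounded by $2\alpha_k$, whatever the value of $L_k\ell_F$. At the unit vector $\bar z=z_F(x)/|z_F(x)|$ only the active faces contribute to the derivatives of $N_F$. By (\ref{claim}) the first two derivatives are bounded there by $C\Delta\leq CN_F/t_{k-1}$. Hence the first two derivatives of $h(\log N_F)$ at $\bar z$ are bounded by $C'\alpha_k/t_{k-1}^2=C'\beta$. The constants $C,C'$ depend only on $K$ and $\omega$.

At $\bar z$ the partial derivatives of $\rho$ are at least $1$, and its Hessian is the identity on $\bar z^\perp$. Fix $\beta$ so small that, as a consequence, $\Psi$ has positive partial derivatives at $\bar z$ and a positive definite Hessian on $\bar z^\perp$. These properties persist nearby, and the Hessian at $z$ annihilates $z$ by homogeneity. Thus $\Psi$ is convex and increasing in each coordinate near $z_F(x)$. Since the functions $z_v$ are convex, $f_F$ is convex in $x$ near the point. $\quad\blacksquare$

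\section{Rate independent bipotentials}

\paragraph{Proof of Theorem \ref{trate}(a).}
The set $\mathcal{C}$ is a convex cone, so $\dist(x\otimes\hat y,\mathcal{C})$ is continuous, biconvex and of degree one in $x$. By Lemma \ref{lsync} we must show that $\mathcal{C}$ is closed, and that $x\otimes\hat y\in\mathcal{C}$ with $y\in K$ implies $(x,y)\in M$. Since each $m(x)$ is a face of $K$, every element of $\mathcal{C}$ can be written as
\begin{equation}
\sum_ix_i\otimes\hat y_i\ ,\qquad(x_i,y_i)\in M,\quad x_i\neq0,\quad y_i\mbox{ an extreme point of } K\ .
\label{sum}
\end{equation}

{\bf Step 1.} Fix $x_0\neq0$ and extreme points $a\in m(x_0)$, $a'\in m(-x_0)$. These two faces are disjoint because $M$ is pointed. So $u=H(x_0)$ and $u'=H(-x_0)$ satisfy $\ps{u}{a-a'}>0>\ps{u'}{a-a'}$. Take $\zeta\neq0$ orthogonal to $a-a'$ and put
$$\ell(y)=\ps{\zeta}{y-a}=\ps{\zeta}{y-a'}\ .$$
Every vector has the form $\alpha u+\beta\zeta$ or $\alpha u'+\beta\zeta$ with $\alpha\geq0$. The sign of $\beta$ distinguishes the two open sectors bounded by the rays through $u$ and $u'$. The homeomorphism $H$ maps the two open half-planes bounded by $\R x_0$ onto these sectors. Choose a linear form $\xi$ with kernel $\R x_0$ such that $\xi(x)$ has the sign of the coefficient $\beta$ of $H(x)$.

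If $(x,y)\in M$ and $H(x)=\alpha u+\beta\zeta$, then
$$0\leq\ps{H(x)}{y-a}=\alpha\ps{u}{y-a}+\beta\ell(y)\leq\beta\ell(y)\ .$$
The same computation holds with $u',a'$. Thus $\xi(x)\ell(y)\geq0$ on $M$.

Suppose that the sum (\ref{sum}) belongs to $x_0\otimes\R^3$. Then $\sum_i\xi(x_i)\ell(y_i)=0$, so every term vanishes. A line contains at most two extreme points of $K$. Consequently
\begin{equation}
\mbox{for each } i:\qquad x_i\in\R x_0\quad\mbox{ or }\quad y_i\in\{a,a'\}\ .
\label{alt}
\end{equation}
Let $s$ and $s'$ be the sums of those $x_i$ for which $y_i=a$ and $y_i=a'$ respectively. By convexity $s\in m^*(a)$ and $s'\in m^*(a')$.

\medskip
{\bf Step 2.} Suppose that a non-empty sum (\ref{sum}) is zero. Choose $x_0$ parallel to none of the $x_i$. By (\ref{alt}) all the $y_i$ are $a$ or $a'$, so $s\otimes\hat a+s'\otimes\hat a'=0$ and $s=s'=0$. This is impossible, since non-zero vectors of a pointed convex cone have a non-zero sum. Hence the convex hull of the compact set $\{x\otimes\hat y\mid(x,y)\in M,\ |x|=1\}$ does not contain $0$. The cone $\mathcal{C}$ which it generates is therefore closed.

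\medskip
{\bf Step 3.} Suppose that (\ref{sum}) equals $x_0\otimes\hat y_0$, with $x_0\neq0$ and $y_0\in K$. Applying $\xi$ to the first factor and using (\ref{alt}), we get $\xi(s)\hat a+\xi(s')\hat a'=0$. So $s,s'\in\R x_0$. After grouping the terms with $y_i=a$, and those with $y_i=a'$, we may assume that $x_i=\lambda_ix_0$ for all $i$. Then $\hat y_0=\sum_i\lambda_i\hat y_i$, and $y_i\in m(x_0)$ whenever $\lambda_i>0$. It follows that
$$\ps{u}{a-y_0}=\sum_{\lambda_i<0}\lambda_i\ps{u}{a-y_i}\leq0\ ,$$
which means that $y_0\in m(x_0)$. $\quad\blacksquare$

\paragraph{Proof of Theorem \ref{trate}(b).}
Let $\Gamma\subset\partial D_0\times\partial K_0$ be the graph of $T$. It suffices to find a continuous biconvex $c\geq0$ on $D_0\times K_0$ with zero set $\Gamma$. Indeed, Lemma \ref{lsync} then applies to the function $(s(1,x),t(1,y))\mapsto st\,c(x,y)$.

We may assume that $0$ is interior to both bodies. Extend $T$ homogeneously to a homeomorphism of $\R^{n-1}$, which is a $C^2$ diffeomorphism outside $0$. Let $a(x)$ and $d(y)$ be depth functions of $D_0$ and $K_0$. In a small open neighbourhood $U$ of $\Gamma$, both partial Hessians of $|y-Tx|^2$ are uniformly positive definite. For large $A$ the function
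$$v=a+d+A|y-Tx|^2$$
is therefore locally biconvex in $U$. Its zero set in $D_0\times K_0$ is $\Gamma$.

Consider a point $(x_0,y_0)\notin\Gamma$ where $ad=0$. If $y_0\in\partial K_0$, take an affine $\xi$ with $\xi(x_0)>0>\xi(T^{-1}y_0)$. As in (\ref{cap}), a small cap at $y_0$ gives a function $\xi(x)_+\ell(y)_+$ which vanishes on $\Gamma$ and is positive at the point. The case $x_0\in\partial D_0$ is symmetric. A finite sum $q$ of such functions is positive on the compact set $\{ad=0\}\setminus U$. Choose $\Lambda>0$ such that $v\leq\Lambda(q+ad)$ outside $U$.

The product $-ad$ is biconvex, because $a$ and $d$ are concave and non-negative. By Lemma \ref{lglue},
$$c_1=\max\{\Lambda q,\ v-\Lambda ad\}$$
is biconvex. It is non-negative and vanishes on $\Gamma$. Where $d\leq1/(2\Lambda)$ we have $c_1\geq v/2\geq d/2$. Put
$$c=\max\big\{c_1,\ \min\{d/2,\ 1/(4\Lambda)\}\big\}\ .$$
The second term can exceed $c_1$ only where $d>1/(2\Lambda)$, and there it is constant. So $c$ is biconvex, by Lemma \ref{lglue} again. It vanishes on $\Gamma$. Conversely $c=0$ forces $d=0$, and then $v=0$. $\quad\blacksquare$

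\section{Obstructions}

In this section $n\geq3$, $K$ is the unit ball, and the flow rule is given by a homeomorphism $w:S\to S$. It is always a BB-graph. For real $\theta$ we put $e(\theta)=(\cos\theta,\sin\theta,0,\dots,0)$.

\begin{defi}
A chain consists of interior points $y_j$ of $K$ and two increasing sequences of numbers $\theta_j^-<\theta_j^+$, $j\in\mathbb{Z}$, such that
\begin{equation}
y_j=\kappa_jy_{j+1}+(1-\kappa_j)\,w(e(\theta_j^+))\ ,\qquad y_{j+1}=\kappa_j'y_j+(1-\kappa_j')\,w(e(\theta_j^-))\ ,
\label{chain}
\end{equation}
with weights $\kappa_j,\kappa_j'\in[0,\kappa]$ for some $\kappa<1$. We write $I_j=[\theta_{j-1}^-,\theta_j^+]$.
\end{defi}

\begin{lema}\label{lchain}
Suppose that the flow rule has a chain.
\begin{enumerate}
\item[(i)] Let the sequence $y_j$ be periodic, let every $I_j$ have length at most $2\alpha<\pi$, and let $p\geq1$ satisfy $\kappa<\cos^p\alpha$. Then no bipotential of the rule satisfies $b(x,y_j)=O(|x|^p)$ for all $j$.
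\item[(ii)] If all the $I_j$ lie in $[0,\pi/2]$, then the rule has no finite bipotential.
\end{enumerate}
\end{lema}

\paragraph{Proof.}
Suppose that such a bipotential exists, and put $c=b-\ps{x}{y}$. Let $\Sigma_j=\{te(\theta)\mid t>0,\ \theta\in I_j\}$. Since $y_j$ is interior, $c(\cdot,y_j)>0$ on $\Sigma_j$. Convexity in $y$ and (\ref{chain}) give
$$c(te(\theta_j^+),y_j)\leq\kappa\,c(te(\theta_j^+),y_{j+1})\ ,\qquad c(te(\theta_{j-1}^-),y_j)\leq\kappa\,c(te(\theta_{j-1}^-),y_{j-1})\ .$$
These inequalities concern the two boundary rays of $\Sigma_j$. The first ray lies in $\Sigma_{j+1}$ and the second in $\Sigma_{j-1}$.

(i) Let $\mu(R)$ be the supremum of $c(x,y_j)$ over all $j$ and all $x\in\Sigma_j$ with $|x|\leq R$. Such a point $x$ lies on a segment whose ends are on the boundary rays of $\Sigma_j$ and have norm at most $R/\cos\alpha$. By convexity in $x$,
$$\mu(R)\leq\kappa\,\mu(R/\cos\alpha)\ .$$
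There are finitely many convex functions $c(\cdot,y_j)$, so $\mu(R)\leq CR^p$ for $R\geq1$. Iteration gives $\mu(1)\leq C(\kappa/\cos^p\alpha)^k$ for all $k$. Thus $\mu(1)=0$, a contradiction.

(ii) Let $\mu$ be the supremum of $c(x,y_j)$ over all $j$ and all $x\in\Sigma_j$ on the segment $[e(0),e(\pi/2)]$. It is finite by continuity. Convexity along this segment gives $\mu\leq\kappa\mu$, so $\mu=0$, again a contradiction. $\quad\blacksquare$

\paragraph{Proof of Theorem \ref{tno}(a).}
We write $x=(x',x'')\in\R^2\times\R^{n-2}$ and identify $\R^2$ with the plane $x''=0$. Fix a smooth function $\omega$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. In Steps 1 and 2 the letter $C$ denotes absolute constants.

\medskip
{\bf Step 1. The points of the chain.} In the $(x_1,x_3)$-plane, let $q,q'$ trisect the chord of the unit circle with ends $(3/5,4/5)$ and $(4/5,3/5)$. Let $k\geq4$ be an even integer. Choose in this plane a $k$-periodic sequence $q_j$, close to $q$ for even $j$ and to $q'$ for odd $j$. The line through $q_j$ and $q_{j+1}$ meets the circle at a point $a_j^+$ beyond $q_j$ and at a point $a_j^-$ beyond $q_{j+1}$.

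We can make the $2k$ points $a_j^\pm$ distinct. First take $q_0,\dots,q_{k-1}$ with no three collinear. Then dilate them slightly, so that no two of the $k$ lines meet on the circle. The points $a_j^\pm$ lie in one open quadrant, so their first coordinates $\rho_j^\pm>1/2$ are distinct too.

Let $N$ be a large multiple of $k$, let $\alpha=2\pi/N$, and let $R$ be the rotation by $\alpha$ in the variable $x'$. Put
$$y_j=R^jq_j\ ,\qquad\theta_j^-=j\alpha\ ,\qquad\theta_j^+=(j+\tfrac12)\alpha\ ,\qquad x_j^\pm=\rho_j^\pm e(\theta_j^\pm)\ .$$
The line through $y_j$ and $y_{j+1}$ meets $S$ at a point $w_j^+$ beyond $y_j$ and at a point $w_j^-$ beyond $y_{j+1}$. The ends of a chord depend smoothly on two of its interior points, so $|w_j^\pm-R^ja_j^\pm|\leq C\alpha$. In particular
$$|(w_j^\pm)'-x_j^\pm|\leq C\alpha\ .$$
The points $y_j,y_{j+1}$ almost trisect their chord. Thus we obtain a chain with $\kappa=2/3$ for any rule such that
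\begin{equation}
w(e(\theta_j^\pm))=w_j^\pm\quad\mbox{ for all } j\ .
\label{data}
\end{equation}
The intervals $I_j$ have length $3\alpha/2$. For large $N$ we have $\cos^p\alpha>2/3$, and Lemma \ref{lchain}(i) applies. It remains to realize (\ref{data}) by a convex plastic potential.

\medskip
{\bf Step 2. The first two components.} For fixed $k$ and large $N$, the $2N$ points $x_j^\pm$ are at mutual distance at least $k\alpha/4$. Indeed, distinct radii differ by an amount independent of $N$, and two points with the same radius make an angle of at least $k\alpha$. On $\R^2$ put
$$\psi_1(x')=\sum_{j,\pm}\ps{(w_j^\pm)'-x_j^\pm}{x'-x_j^\pm}\ \omega\Big(\frac{8|x'-x_j^\pm|}{k\alpha}\Big)\ ,$$
with $j$ running over one period $0\leq j<N$. At each point at most one term is non-zero. Hence $\nabla\psi_1(x_j^\pm)=(w_j^\pm)'-x_j^\pm$ and $\|D^2\psi_1\|\leq C/k$. Fix $k$ such that $C/k\leq1/8$. Then fix $N$ large enough for all the requirements above, and such that $\psi_1$ vanishes near $0$.

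\medskip
{\bf Step 3. The third component.} The $2N$ points $x_j^\pm$ have distinct directions. So there is a smooth function $Z$ on $\R^2\setminus\{0\}$, of degree one, such that $Z(x_j^\pm)$ is the third coordinate of $w_j^\pm$. The further coordinates of $w_j^\pm$ are zero. Put
$$\psi_0(x)=\frac12|x'|^2+\frac A2|x''|^2+x_3\,Z(x')\,\omega\Big(\frac{|x''|}{\delta|x'|}\Big)\ .$$
This function has degree two and is smooth outside $0$. Its last term is supported in $|x''|\leq\delta|x'|$, so the second derivatives of that term in $x'$ are $O(\delta)$. Fix $\delta$ such that this block of its Hessian has norm at most $1/4$. The other blocks are bounded, hence $D^2\psi_0\geq\frac12I$ for large $A$.

Let $\psi(x)=\psi_0(x)+\psi_1(x')$. This function is strongly convex, of class $C^1$, and smooth outside $0$. Its gradient is a homeomorphism of $\R^n$ which fixes $0$ and is a diffeomorphism outside $0$. By construction $\nabla\psi(x_j^\pm)=w_j^\pm$. The Fenchel conjugate $g=\psi^*$ is convex, minimal at $0$ and smooth outside $0$, with $\nabla g=(\nabla\psi)^{-1}$.

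\medskip
{\bf Step 4. The rule is regular.} By homogeneity $D^2\psi_0(x)x=\nabla\psi_0(x)$, and this vector has norm at least $|x|/2$. Each of $D^2\psi(x)x$ and $\nabla\psi(x)$ differs from it by at most $|x|/8$. Therefore
$$\ps{D^2\psi(x)x}{\nabla\psi(x)}>0\quad\mbox{ for } x\neq0\ .$$
For $\nu\in S$, the function $t\mapsto|\nabla\psi(t\nu)|$ thus increases from $0$ to $\infty$ with positive derivative. It takes the value $1$ at a unique $t(\nu)$, which depends smoothly on $\nu$. The smooth map $w(\nu)=\nabla\psi(t(\nu)\nu)$ is the inverse of $\nabla g/|\nabla g|:S\to S$. So (\ref{pot}) is a regular flow rule, and it satisfies (\ref{data}). $\quad\blacksquare$

\paragraph{Proof of Theorem \ref{tno}(b).}
Let $\Pi:\R^{n-1}\cup\{\infty\}\to S$ be a M\"obius map such that $\Pi(te_1)=e(\theta(t))$, where $\theta(t)$ increases from $0$ to $\pi/2$ as $t$ runs over $[0,\infty]$. Put
$$\theta_j^-=\theta(2^j)\ ,\qquad\theta_j^+=\theta(3\cdot2^j)\ .$$

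We first construct $w$ which exchanges $e(\theta_j^-)$ and $e(\theta_j^+)$ for every $j$. Let $\gamma$ be the upper half-circle with diameter $[e_1,3e_1]$ in the $(u_1,u_2)$-plane of $\R^{n-1}$, and let $G(u)=2(u_1,-u_2,u_3,\dots)$. Consecutive arcs $G^j\gamma$ lie on opposite sides of the first axis and have different ends. Non-consecutive ones lie in disjoint annuli. Hence a small connected open neighbourhood $U$ of $\gamma$ has pairwise disjoint images $G^jU$.

As $n-1\geq2$, there is a diffeomorphism $\sigma_0$, compactly supported in $U$, which exchanges $e_1$ and $3e_1$. Let $\sigma=G^j\sigma_0G^{-j}$ on each $G^jU$, and let $\sigma$ be the identity elsewhere. Outside $0$ the maps $\sigma^{\pm1}$ are smooth with bounded derivatives, and $|\sigma(u)|/|u|$ lies between two positive constants. So $\sigma$ is bi-Lipschitz for the spherical metric, and we take $w=\Pi\sigma\Pi^{-1}$.

We now find the points $y_j$. There is a polynomial $Q>0$ of degree two such that the components of $V(t)=Q(t)(1,\Pi(te_1))$ are polynomials of degree at most two. Checking on $1,t,t^2$, we see that
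$$15V(2t)+V(6t)=6V(t)+10V(3t)\ .$$
Define $y_j$ by requiring $(1,y_j)$ to be proportional to $15V(2^j)+V(3\cdot2^j)$. By the identity, both $y_j$ and $y_{j+1}$ lie on the chord from $e(\theta_j^-)=w(e(\theta_j^+))$ to $e(\theta_j^+)=w(e(\theta_j^-))$. Their positions, as fractions of its length, are
$$s_j=\frac{\lambda_j}{15+\lambda_j}\ <\ s_j'=\frac{10\lambda_j}{6+10\lambda_j}\ ,\qquad\mbox{ where }\ \lambda_j=\frac{Q(3\cdot2^j)}{Q(2^j)}\ .$$
So (\ref{chain}) holds with $\kappa_j=s_j/s_j'$ and $\kappa_j'=(1-s_j')/(1-s_j)$. The numbers $\lambda_j$ stay in a compact subset of $(0,\infty)$, hence these weights are bounded by some $\kappa<1$. Lemma \ref{lchain}(ii) ends the proof. $\quad\blacksquare$

\end{document}
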